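\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\none}{\mathsf{none}}
\newcommand{\hold}{\mathsf{hold}}
\newcommand{\same}{\mathsf{same}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\poly}{\mathrm{poly}}

\title{Extracting Latent States Is Exponentially Hard \\ When Distractors Share the Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much work on state representation learning rests on the hope that features which the agent cannot influence can be filtered out at little statistical cost. We show that this can fail badly when such features respond to the same random disturbances as the state. We construct a \emph{known} latent system with horizon $H$, two actions and $\poly(H)$ states, all of which are easily reached by random actions. The observation is a function of the state and of a distractor that is unaffected by actions and has no effect on the dynamics or the reward. One of $N$ given coordinate projections recovers the state exactly. Nevertheless, every algorithm needs $N/\poly(H)$ episodes to find the right projection or a good policy, for $N$ as large as $\exp(\Omega(H^{1/3}))$. For the same system, $\poly(H,\log N)$ samples suffice if the distractor is independent of the disturbances, or if the learner can reset to visited states. Our lower bound does not cover distractors that are exactly independent of the disturbances. That case remains open when exploration is difficult.
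\end{abstract}

\section{Introduction}

An agent that acts from images sees a great deal that does not matter for its task. The usual remedy is to learn a \emph{decoder} $\phi$ that maps each observation to a small latent state, and to control that state instead. A satisfactory theory should do this with a number of samples that depends on the size of the latent system and on $\log|\Phi|$, where $\Phi$ is the class of candidate decoders. The complexity of the irrelevant features should not enter.

\citet{frandsen2020} gave such a guarantee when the state occupies a hidden subspace of the observation and has linear dynamics. They asked whether more realistic models can also be learned efficiently, and whether their approach can be combined with exploration. Later work concentrated on \emph{exogenous} distractors, which have arbitrarily complicated dynamics of their own but are not affected by the agent. For finite latent systems, polynomial sample complexity is known if the latent dynamics is nearly deterministic \citep{efroni2022provable}, or if the learner can reset the environment to states it has visited \citep{mhammedi2024power}. With stochastic dynamics and ordinary episodic interaction, we know of neither a polynomial upper bound nor a superpolynomial lower bound for a class that contains the true decoder.

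Stochastic dynamics raises a modeling question that deterministic dynamics does not. Think of a drone filmed in front of a row of trees. The drone cannot move the trees, and the trees do not move the drone. Yet one gust of wind moves both, and the trees keep swaying afterwards. The background is irrelevant and uncontrollable, but it is not independent of the noise in the dynamics. The Exogenous Block MDP of \citet{efroni2022provable} excludes this dependence. It may look harmless, since the latent state remains Markov, the optimal policy still ignores the background, and the guarantee with resets still applies.

We prove that it makes learning exponentially hard. In our construction, trying the candidate decoders one at a time is optimal up to polynomial factors. None of the usual sources of difficulty is present. The latent system is small and known, random actions explore it, and the true decoder is exact and linear. The dependence is also weak: the distractor reacts only to rare disturbances, which do not occur at all in most episodes.

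To identify the cause, we also show that every known latent system that random actions explore is polynomially learnable when the distractor is independent of the disturbances. Our results do not settle the Exogenous Block MDP problem in its original form, with independent distractors and difficult exploration. They show that an efficient algorithm for it must use the independence, and cannot rely only on the distractor being uncontrollable and irrelevant.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the model and states the results informally. Section~\ref{sec:detail} gives the construction and the formal statements, and the appendix contains the proofs.

\section{Related Work}
\label{sec:related}

\paragraph{State Representation Learning with Rich Observations}
\citet{frandsen2020} recover a hidden subspace with linear dynamics by fitting an inverse model, and \citet{mhammedi2020learning} learn linear quadratic regulators through nonlinear decoders. For finite latent systems, the Block MDP model admits sample complexity polynomial in the latent size and $\log|\Phi|$ \citep{du2019provably,misra2020kinematic,mhammedi2023representation}. \citet{amortila2024latent} extend this to all latent systems with bounded pushforward coverability, and prove lower bounds for several classes of large latent systems. In these models the observation noise is drawn afresh given the current state. Our latent system is easy under that assumption.

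\paragraph{Exogenous Distractors}
\citet{dietterich2018discovering} study how to discover and remove state variables that actions do not affect. \citet{sinclair2023hindsight} write the dynamics as a known function of the state, the action and an exogenous input, and we use the same form. \citet{efroni2022provable} introduce the Exogenous Block MDP, in which the transition kernel is the product of an endogenous and an exogenous kernel, and solve its nearly deterministic case. Other guarantees cover factored observations \citep{efroni2022sample} and single trajectories of deterministic systems \citep{levine2024learning}. \citet{xie2023role} show that these problems have small coverability, which \citet{mhammedi2024power} use to solve the general case with resets. \citet{misra2024towards} prove a lower bound for representations learned from action-free videos with exogenous noise. Our lower bound allows arbitrary interaction and reward feedback.

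\paragraph{Lower Bounds under Coverage}
Good coverage together with a realizable class of value functions is insufficient for offline learning \citep{foster2022offline,jia2024offline}. There are also lower bounds for learning with only a policy class, under several kinds of access \citep{sekhari2021agnostic,krishnamurthy2025role,li2026resets,li2026spanning}. These results do not give the learner a class containing the decoder of a small, known latent system. From this line of work we borrow the use of combination locks whose correct action is read from the observation, with many independent candidates. Our signed weights are a form of the classical moment matching method. The additional difficulty here is that the environment has very little memory of past actions, so the false candidates cannot each run a lock of their own.

\section{Shared Disturbance Model and State Representation Learning}
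\label{sec:model}

\subsection{Shared Disturbance Model}

A \emph{latent system} has a set $\cS$ of $S$ states, actions $[A]=\{1,\ldots,A\}$, and a horizon $H$. From a random initial state $h_0$ it evolves as
\[
h_t=f_t(h_{t-1},u_{t-1},w_t),\qquad t=1,\ldots,H,
\]
where $u_{t-1}$ is the action and $w_t$ is a random disturbance. At the end of the episode the agent observes the reward $R(h_H)\in[0,1]$. The \emph{value} of a policy is its expected reward.

\begin{definition}
\label{def:model}
An \emph{environment} consists of a latent system, a distractor $z_t$ and observations $x_t$, given by
\[
z_t=G_t(z_{t-1},w_t),\qquad x_t=g_t(h_t,z_t).
\]
Here $z_0,h_0,w_1,\ldots,w_H$ are independent and are redrawn in every episode, and each $g_t$ is injective. The distractor is \emph{independent} if no $G_t$ depends on $w_t$.
\end{definition}

The path of the distractor is the same whatever actions are taken, and the distractor appears in neither $f_t$ nor $R$. Any private randomness that it needs can be stored in $z_0$. Given the entire past and the action $u_t$, the law of $h_{t+1}$ depends only on $(h_t,u_t)$, and the law of $z_{t+1}$ depends only on $z_t$. An environment with an independent distractor is an Exogenous Block MDP. In general, the one thing we give up is the conditional independence of $h_{t+1}$ and $z_{t+1}$.

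\subsection{Learning State Representations}

The learner knows the latent system and is given a finite class $\Phi$ of maps from observations to $\cS$.

\begin{assumption}[Realizability]
\label{assume:real}
Some $\phi^\star\in\Phi$ satisfies $\phi^\star(x_t)=h_t$ for all $t$.
\end{assumption}

The learner runs $n$ episodes, choosing each action from everything it has seen so far. It then outputs a policy, which may be randomized, may depend on the history, and need not use any decoder in $\Phi$. Our main result holds even when exploring the latent system is trivial, in the following sense.

\begin{assumption}[Random Actions Explore]
\label{assume:explore}
Let $\mu_t$ be the law of $h_t$ under uniformly random actions. There is $\kappa>0$ such that $\mu_t(h)\ge\kappa$ for every $t$ and every $h$ in the support of $\mu_t$.
\end{assumption}

\begin{theorem}[informal]
There are environments with two actions, $\poly(H)$ latent states and $\kappa\ge1/\poly(H)$ in which every learner needs $|\Phi|/\poly(H)$ episodes, where $|\Phi|=\exp(\Omega(H^{1/3}))$.
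\end{theorem}

\begin{theorem}[informal]
If the distractor is independent, then $\poly(S,A,H,1/\kappa,1/\epsilon)\log(2|\Phi|)$ episodes suffice to find an $\epsilon$-optimal policy.
\end{theorem}

\subsection{Learning with Resets}
\label{sec:resets}

Shared disturbances preserve the structure used by existing general-purpose algorithms. Since $g_t$ is injective, the observations form an MDP. Since $w_{t+1}$ is independent of the past, backward induction shows that its optimal action value function is $Q_t(\phi^\star(x),u)$, where $Q_t$ is that of the latent system. This function lies in a known class of size at most $|\Phi|$. Finally, under any policy $\pi$ we have $\Prob^\pi(h_t=h,z_t=z)\le\Prob(z_t=z)$, so the coverability coefficient satisfies
\[
C_{\mathrm{cov}}=\max_t\sum_{x,u}\sup_\pi\Prob^\pi(x_t=x,u_t=u)\le SA .
\]

\citet[Section 3]{mhammedi2024power} prove that if a finite class $\mathcal{Q}$ contains the optimal action value function, then a learner that can reset to previously observed states finds an $\epsilon$-optimal policy with probability $0.99$ from $\poly(C_{\mathrm{cov}},H,1/\epsilon,\log|\mathcal{Q}|)$ samples. Our lower bound therefore separates this kind of access exponentially from episodic interaction.

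\section{Hardness of the Shared Disturbance Model}
\label{sec:detail}

The observation will consist of $N$ blocks, each of which looks like a latent state, and $\phi_j$ will read block $j$. One block is the true state and the others are \emph{decoys}. The natural attempt is to let every decoy be an independent copy of the latent system, driven by the learner's actions. Definition~\ref{def:model} forbids this: given the distractor, the whole observation can take only $S$ values. Our decoys will depend on the actions only through the most recent one.

Fix integers $k\ge2$, $q\ge100k^4$ and $2\le N\le q^{k/2}$. Set $H=k^3$, $A=q^2$, $p=1/q$, and
\begin{equation}
\label{eq:params}
\lambda=p+\frac{1-p}{A},\qquad \delta=p(1-p),\qquad \gamma=\frac{1-p}{1-p-\lambda},\qquad \theta=(1-\delta)\gamma^{-k}.
\end{equation}
Note that $p\le\lambda\le2p$, $\gamma\ge1$, and $p\delta=(1-p)/A$. We divide the steps $1,\ldots,H$ into $k$ consecutive \emph{stages}, and each stage into $k$ \emph{cycles} of $k$ steps.

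\subsection{The Latent System}

The state is $h_t=(u_{t-1},y_t)$, with the convention $u_{-1}=1$. The component $y_t$ is either \emph{dark}, written $\perp$, or \emph{lit}, in which case it is a pair of a \emph{key} in $[A]$ and a \emph{color} in $\{0,1\}$. Thus $S=A(2A+1)$. Initially $y_0=(r_0,1)$ with $r_0$ uniform. The reward is $1$ if $y_H$ is lit with color $1$, and $0$ otherwise.

The disturbances $w_t=(r_t,b_t,o_t)$ are i.i.d.\ and have independent components. The key $r_t$ is uniform on $[A]$, the bit $o_t$ equals $1$ with probability $\delta$, and
\[
\Prob(b_t=0)=\Prob(b_t=1)=\frac{\lambda}{1+\lambda},\qquad \Prob(b_t=\hold)=\frac{p}{1+\lambda},\qquad \Prob(b_t=\none)=\frac{1-p-\lambda}{1+\lambda}.
\]
The next state is given by the first of these rules that applies.
\begin{enumerate}
\item If $b_t\in\{0,1\}$, and $y_{t-1}$ is dark or has color $1-b_t$, then $y_t=(r_t,\,b_t(1-o_t))$.
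\item If $y_{t-1}=(r,c)$, and either $u_{t-1}=r$ or $b_t=\hold$, then $y_t=(r_t,\,c(1-o_t))$.
\item Otherwise $y_t=\perp$.
\end{enumerate}
Playing the current key keeps the system lit, and the color rarely changes. A dark system occasionally lights up by itself with a random color.

\subsection{The Decoys}
\label{sec:decoys}

A decoy is defined relative to a sequence of \emph{alarms} $\alpha_1,\ldots,\alpha_H\in\{0,1\}$ common to all decoys, which we specify in Section~\ref{sec:distractor}. Decoy $j$ has its own independent uniform keys $r^j_0,\ldots,r^j_H$, and independent \emph{bursts} $\beta^j_1,\ldots,\beta^j_H$, each equal to $1$ with probability $p$. It also has a color $c^j_t$, which it keeps even while it is dark. It displays
\begin{equation}
\label{eq:decoy}
y^j_t=\begin{cases}(r^j_t,c^j_t)&\text{if $t=0$, or $\alpha_t=1$, or $\beta^j_t=1$, or $u_{t-1}=r^j_{t-1}$,}\\ \perp&\text{otherwise.}\end{cases}
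\end{equation}
Colors are produced by the following rule, which we will use twice.

\begin{definition}[Color rule]
\label{def:color}
Let alarms $\alpha_t$ and weights $\omega_t\in\{0,-\delta,1,\gamma\}$ be given. If step $t$ ends a cycle, let $\Psi_t$ be the product of the $k$ weights in that cycle. Otherwise let $\Psi_t=0$. Draw independent \emph{fade bits} $e_t$ with $\Prob(e_t=1)=\delta+\theta\Psi_t$, and set
\[
c_0=1,\qquad c_t=(c_{t-1}\oplus\alpha_t)(1-e_t).
\]
\end{definition}

These are valid probabilities because $-\delta\gamma^k\le\Psi_t\le\gamma^k$. Decoy $j$ applies the rule with its own coins and the weights
\begin{equation}
\label{eq:decoyweights}
\omega^j_t=\begin{cases}0&\text{if }\alpha_t=1,\\ -\delta&\text{if $\alpha_t=0$ and $\beta^j_t=1$,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}

Most cycles contain no burst and no alarm, and at the end of such a cycle the decoy almost certainly fades to color $0$. The learner, however, rarely sees a lit decoy fade. A dark decoy lights up either through a burst, which has probability $p$ and weight $-\delta$, or through a lucky action, which has probability $(1-p)/A=p\delta$ and weight $1$. The two contributions cancel. A decoy that has been seen to light up during the cycle therefore fades with probability exactly $\delta$, as the latent system does.

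\subsection{The Distractor}
\label{sec:distractor}

A dark decoy remembers its color, while the dark latent system does not. This alone would expose the true block. The distractor hides the difference by keeping a \emph{nominal color} $c_t$ for the true block. Whenever a disturbance contradicts the nominal color, the distractor raises an alarm, which lights every decoy and flips every color. Formally,
\[
\alpha_t=\one\{b_t=1-c_{t-1}\},
\]
and $c_t$ follows the color rule with the weights
\begin{equation}
\label{eq:trueweights}
\omega_t=\begin{cases}0&\text{if }b_t\in\{0,1\},\\ -\delta&\text{if }b_t=\hold,\\ \gamma&\text{if }b_t=\none.\end{cases}
\end{equation}
For its fade bit the distractor uses $e_t=o_t$ when $\Psi_t=0$, and a private coin when $\Psi_t\neq0$. All of these quantities are functions of the disturbances and private coins. They do not depend on the state or the actions.

It remains to keep the reward from exposing the true block. Let $\tau$ be the last step of the first stage that contains no alarm, and let $\rho$ be the first alarm after $\tau$. Each is $\infty$ if there is no such step. At time $\tau$, any given block has color $0$ with overwhelming probability. An alarm at time $\rho$ would then make it lit and flip its color to $1$, whatever its history. From that moment we can afford to let all blocks show the true state.

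We now define the environment $M_{i,\iota}$, for $i\in[N]$. The variable $z_0$ holds the randomness of $N$ decoys, the private coins above, and a uniform \emph{seed} in $[N^2]$. Only finitely many coins are needed. Let
\[
z_t=(z_0,b_1,o_1,\ldots,b_t,o_t),
\]
and let $\iota=(\iota_0,\ldots,\iota_H)$, where $\iota_t$ is a bijection from the range of $z_t$ to a fixed set of labels. The observation is
\[
x_t=\big(x_t^1,\ldots,x_t^N,\ \iota_t(z_t)\big),\qquad
x_t^j=\begin{cases}h_t&\text{if $j=i$ or $t\ge\rho$,}\\ (u_{t-1},y^j_t)&\text{otherwise.}\end{cases}
\]
The last action is part of $h_t$, and $z_t$ determines whether $t\ge\rho$. Hence $x_t$ is a function of $(h_t,z_t)$. The label serves only to make this function injective. We take $\Phi=\{\phi_1,\ldots,\phi_N\}$ with $\phi_j(x)=x^j$. If each block is written as a one-hot vector, the decoders are coordinate projections, so the state lies in a hidden linear subspace as in \citet{frandsen2020}.

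\subsection{Sample Complexity}

\begin{theorem}
\label{thm:lower}
Let $k\ge2$, $q\ge100k^4$, $2\le N\le q^{k/2}$ and $H=k^3$. The environments $M_{i,\iota}$ share one latent system, with $q^2$ actions and at most $3q^4$ states, and have the following properties.
\begin{enumerate}
\item[(a)] Assumption~\ref{assume:real} holds with $|\Phi|=N$, and Assumption~\ref{assume:explore} holds with $\kappa=1/(2q^5)$. The optimal value is at least $1-3H/q\ge0.98$.
\item[(b)] For each $M_{i,\iota}$ there is an environment with the same latent system, the same decoder and an independent distractor, such that under every policy the two laws of an episode are within total variation distance $6H/q$.
\item[(c)] Let $(i,\iota)$ be uniformly random, and consider any learner that uses $n$ episodes. Put $\Delta=3(n+1)H\ln q/N$. The expected value of its output policy is at most
\[
\frac{2H}{q}+\Delta\ \le\ 0.01+\Delta .
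\]
If it outputs a decoder from $\Phi$, that decoder is $\phi_i$ with probability at most $1/N+\Delta$.
\end{enumerate}
\end{theorem}

The dependence on $N$ is essentially optimal. Each decoder suggests a policy, and running each of them $O(\log N)$ times finds one of value at least $0.9$ with high probability. Taking $N=\lfloor q^{k/2}\rfloor$ gives a lower bound of $S^{\Omega(H^{1/3})}$ for large $k$. Large action sets are not needed.

\begin{corollary}
\label{cor:binary}
For every sufficiently large $H$ there are a latent system with horizon $H$, two actions, $S\le\poly(H)$, $\kappa\ge1/\poly(H)$ and optimal value at least $0.98$, and a class with $\log|\Phi|=\Theta(H^{1/3}\log^{2/3}H)$, such that the following holds. A learner whose output has expected value at least $0.02$ in every environment with this latent system that satisfies Assumption~\ref{assume:real} must use $|\Phi|/\poly(H)$ episodes.
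\end{corollary}

The proof of Theorem~\ref{thm:lower} shows that if the true block always displayed its nominal color, it would have \emph{exactly} the law of a decoy. Its actual and nominal colors can separate only if it stays lit for a whole cycle. The learner can keep a block of its choice lit by playing that block's keys, but it can do so for only a few blocks per episode. The details are in the appendix.

\subsection{Independent Distractors}

The next theorem shows that the shared disturbances are responsible for the lower bound. It applies to the same latent system and decoder class with any independent distractor, including the nearby one in part (b).

\begin{theorem}
\label{thm:upper}
Suppose that Assumptions~\ref{assume:real} and~\ref{assume:explore} hold and that the distractor is independent. Then
\[
O\!\left(\frac{S^6A^6H^4}{\kappa^4\epsilon^2}\log(2SAH|\Phi|)\right)
\]
episodes with uniformly random actions suffice to find an $\epsilon$-optimal policy with probability at least $0.99$.
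\end{theorem}

The algorithm looks for a decoder that is consistent with both the forward model and the inverse model of the latent system. The argument is elementary, and we have not optimized the bound. It combines forward and backward tests, in the spirit of \citet{misra2020kinematic}, with reweighting by latent density ratios, as in \citet{xie2020q}. Independence guarantees that the true decoder passes the inverse test: given $h_{t+1}$, the rest of $x_{t+1}$ says nothing about $(h_t,u_t)$. With shared disturbances the distractor can reveal how the current state was reached.

\section{Conclusion and Future Work}

A distractor that is uncontrollable and irrelevant can still hide a small latent state almost perfectly, provided that it reacts to the same disturbances. In that case neither inverse models nor any other method can achieve sample complexity polynomial in the latent size, the horizon and $\log|\Phi|$ without further assumptions or stronger access to the environment.

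Several questions remain. Are independent distractors polynomially learnable without Assumption~\ref{assume:explore}? Is $1/3$ the right exponent of the horizon for shared disturbances? Our observations have at least $|\Phi|$ coordinates; does the lower bound persist for observations of polynomial dimension and efficiently computable decoders?

\newpage
\appendix

\section{Deferred Proofs from Section~\ref{sec:detail}}

We first verify the elementary properties of the construction. We then compare each environment with one in which no block is special, and deduce the lower bound. The last two subsections treat binary actions and independent distractors.

\subsection{Properties of the Construction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Block $i$ always equals $h_t$, so Assumption~\ref{assume:real} holds. The policy that plays the current key keeps the system lit. Its color stays $1$ unless $b_t=0$ or $o_t=1$ at some step, which has probability at most $\lambda+\delta\le3p$ per step. Its value is therefore at least $1-3H/q$, and $H/q\le1/(100k)\le1/200$.

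Now let the actions be uniform. Each of the $A$ initial states has probability $1/A$. Fix $t\ge1$ and a color $c$. If $y_{t-1}$ has color $c$, then $b_t=\hold$ and $o_t=0$ make $y_t$ lit with color $c$. Otherwise $b_t=c$ and $o_t=0$ do so. Neither case depends on the action, so every lit state has probability at least
\[
\frac{1}{A^2}\cdot\frac{p(1-\delta)}{1+\lambda}\ge\frac1{2q^5}.
\]
The state $(u,\perp)$ is reached if $u_{t-1}=u$, $r_{t-1}\ne u$ and $b_t=\none$. This has probability at least $1/(2A)$, which completes part (a).

For part (b), keep $g_t$ and let the distractor record $(\none,0)$ at every step in place of $(b_t,o_t)$. This distractor is independent, and block $i$ still equals $h_t$. With the same randomness, the two episodes agree unless $(b_t,o_t)\ne(\none,0)$ for some $t$. That has probability at most $H(2\lambda+p+\delta)\le6H/q$.
\end{proof}

\subsection{The True Block Imitates a Decoy}

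We relabel the disturbances relative to the nominal color. Put $\tilde b_t=\same$ if $b_t=c_{t-1}$, $\tilde b_t=\alarm$ if $b_t=1-c_{t-1}$, and $\tilde b_t=b_t$ otherwise. Both $\alpha_t$ and the weight \eqref{eq:trueweights} are functions of $\tilde b_t$.

\begin{lemma}
\label{lem:relabel}
The variables $\tilde b_t$ are i.i.d.\ and independent of $z_0$, $(r_t)_t$ and $(o_t)_t$. An alarm has probability $\lambda/(1+\lambda)\le2p$. Given $\alpha_t=0$, the values $\same$, $\hold$ and $\none$ have probabilities $\lambda$, $p$ and $1-p-\lambda$.
\end{lemma}

\begin{proof}
Condition on $z_0$, on all keys, on all bits $o_s$, and on $b_1,\ldots,b_{t-1}$. This determines $c_{t-1}$ and $\tilde b_1,\ldots,\tilde b_{t-1}$, and does not change the law of $b_t$. Since $b_t=0$ and $b_t=1$ are equally likely, the conditional law of $\tilde b_t$ is always the stated one.
\end{proof}

Define the \emph{idealized block} $\tilde y_t$ as follows. It is lit at time $0$. At time $t\ge1$ it is lit exactly when one of the following holds:
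\begin{itemize}
\item $\tilde b_t=\alarm$;
\item it was dark at time $t-1$, and $\tilde b_t=\same$;
\item it was lit at time $t-1$, and $u_{t-1}=r_{t-1}$ or $\tilde b_t=\hold$.
\end{itemize}
When lit it displays $(r_t,c_t)$, with the nominal color. The next lemma is the main step.

\begin{lemma}
\label{lem:match}
Fix a sequence of actions. Conditionally on the alarms, $(\tilde y_0,\ldots,\tilde y_H)$ is independent of the decoys and has the same law as $(y^j_0,\ldots,y^j_H)$.
\end{lemma}

\begin{proof}
We condition on the alarms throughout. The decoys are then functions of their own randomness, so independence follows from Lemma~\ref{lem:relabel}.

The \emph{skeleton} of a block is its sequence of displays with the colors deleted. We claim that for every skeleton $\sigma$ and every $I\subseteq\{1,\ldots,H\}$, the quantity
\begin{equation}
\label{eq:moment}
m(\sigma,I)=\E\Big[\one\{\text{skeleton}=\sigma\}\prod_{t\in I}\omega_t\Big]
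\end{equation}
is the same for the idealized block with weights \eqref{eq:trueweights} and for a decoy with weights \eqref{eq:decoyweights}.

In both cases, the event in \eqref{eq:moment} prescribes the key at each lit time and imposes one condition per step. For the idealized block, the condition at step $t$ concerns only $\tilde b_t$. For a decoy it concerns $\beta^j_t$ and $r^j_{t-1}$. If $\sigma$ is lit at time $t-1$, this key can be replaced by its prescribed value. If $\sigma$ is dark at time $t-1$, this key appears in no other condition. So in both cases the conditions involve disjoint sets of independent variables, and \eqref{eq:moment} factors. Each displayed key contributes $1/A$. Step $t$ contributes the probability of its condition if $t\notin I$, and the expectation of $\omega_t$ times the indicator of its condition if $t\in I$.

At an alarm, both blocks are certainly lit and both weights are $0$. At any other step the conditions and factors are as follows, where ``right'' means that the action equals the displayed key.

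\begin{center}
\begin{tabular}{lllcc}
\toprule
Transition & Idealized block & Decoy & $t\notin I$ & $t\in I$\\
\midrule
lit, right $\to$ lit & always & always & $1$ & $1-\lambda$\\
lit, wrong $\to$ lit & $\hold$ & burst & $p$ & $-p\delta$\\
lit, wrong $\to$ dark & $\none$ or $\same$ & no burst & $1-p$ & $1-p$\\
dark $\to$ lit & $\same$ & burst, or $u_{t-1}=r^j_{t-1}$ & $\lambda$ & $0$\\
dark $\to$ dark & $\none$ or $\hold$ & no burst, and $u_{t-1}\neq r^j_{t-1}$ & $1-\lambda$ & $1-\lambda$\\
\bottomrule
\end{tabular}
\end{center}

The column $t\notin I$ follows from Lemma~\ref{lem:relabel} and the definition of $\lambda$. For the last column, note from \eqref{eq:params} that
\[
1-p-p\delta=(1-p)(1-1/A)=1-\lambda .
\]
For the idealized block, the outcomes $\none$, $\hold$ and $\same$ contribute $(1-p-\lambda)\gamma=1-p$, $-p\delta$ and $0$, which gives all five entries. For a decoy, a burst contributes $-p\delta$ and its absence contributes $1-p$, which gives the first three entries. When the decoy was dark, the contribution $1-p$ splits into $(1-p)/A=p\delta$ for a lucky action and $1-\lambda$ for an unlucky one. This gives the last two entries and proves the claim.

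Given all keys and all the variables $\tilde b_t$ (or all bursts, for a decoy), the fade bits are independent with the probabilities in Definition~\ref{def:color}. For the idealized block this uses the independence of $(o_t)_t$ in Lemma~\ref{lem:relabel}. Hence for every $v\in\{0,1\}^H$,
\[
\Prob(\text{skeleton}=\sigma,\ e=v)=\E\Big[\one\{\text{skeleton}=\sigma\}\prod_{t=1}^H(\delta+\theta\Psi_t)^{v_t}(1-\delta-\theta\Psi_t)^{1-v_t}\Big].
\]
Different cycles are disjoint, so the right side expands into a linear combination of the numbers $m(\sigma,I)$, with the same coefficients for both blocks. The skeleton and the fade bits therefore have the same joint law in the two cases. The colors are the same function of the alarms and the fade bits, and the lemma follows.
\end{proof}

We now introduce auxiliary interactive processes. They have no labels, and they need not satisfy Definition~\ref{def:model}.

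In the process $\widetilde M_i$, before time $\rho$, block $i$ shows $(u_{t-1},\tilde y_t)$ and the other blocks show their decoys. At time $\rho$, all blocks show $(u_{\rho-1},(r_\rho,1-o_\rho))$. From then on they all follow the latent dynamics from this state, driven by $w_{\rho+1},\ldots,w_H$. The reward is that of the common final state if $\rho\le H$, and $0$ otherwise. The process $M_0$ is the same, except that all $N$ blocks show their decoys before time $\rho$.

The \emph{record} of an episode consists of the blocks, the actions, the reward, and the alarms up to time $\min(\rho,H)$.

\begin{lemma}
\label{lem:symmetric}
For every $i$ and every learner, the records of any number of episodes have the same joint law in $\widetilde M_i$ and in $M_0$.
\end{lemma}

\begin{proof}
First fix the actions of one episode. By Lemma~\ref{lem:match}, the alarms up to $\min(\rho,H)$ and the blocks before $\rho$ have the same joint law in the two processes. The event $\{\rho=t\}$ and these variables on that event are determined by $z_0,r_0,w_1,\ldots,w_{t-1},b_t$. The rest of the record is the same function of $r_t,o_t,w_{t+1},\ldots,w_H$ in both processes, and these variables are independent of the former ones. So the records have the same law for fixed actions.

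In both processes, the blocks at time $t$ depend only on earlier actions. For an adaptive learner, the probability of a sequence of records is thus the product of their probabilities under fixed actions and the probabilities that the learner assigns to those actions. Both kinds of factors agree.
\end{proof}

\subsection{Proof of the Lower Bound}

Let $M_i$ denote $M_{i,\iota}$ with the labels removed. For an episode of $\widetilde M_i$, define three events:
\begin{itemize}
\item $\cE_1$: every stage contains an alarm, that is, $\tau=\infty$;
\item $\cE_2$: $\tau<\infty$ and $c_\tau=1$;
\item $\cE_3^i$: block $i$ is lit at every step of some alarm-free cycle that ends before $\rho$.
\end{itemize}
The last event is determined by the record, so it is also defined in $M_0$.

\begin{lemma}
\label{lem:couple}
Run one episode of $M_i$ and of $\widetilde M_i$ with the same policy and the same randomness. Outside $\cE_1\cup\cE_2\cup\cE_3^i$, the blocks, the actions and the reward coincide.
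\end{lemma}

\begin{proof}
We show by induction that $y_t=\tilde y_t$ for $t<\rho$. This holds for $t=0$. Suppose that it holds up to time $t-1$. Then the actions so far agree, and $y_{t-1}$ is either dark or has color $c_{t-1}$. Consequently rule~1 applies exactly when $\tilde b_t=\alarm$, or when $y_{t-1}$ is dark and $\tilde b_t=\same$. Comparing rules 1--3 with the definition of $\tilde y_t$, the two blocks are lit in the same cases, and with the same key. If they are lit, their colors are
\[
(c_{t-1}\oplus\alpha_t)(1-o_t)\qquad\text{and}\qquad(c_{t-1}\oplus\alpha_t)(1-e_t).
\]
These can differ only if $\Psi_t\ne0$. In that case $t$ ends a cycle in which neither $\same$ nor $\alarm$ occurs. The idealized block cannot go from dark to lit during such a cycle. If it is lit at time $t$, it was therefore lit throughout the cycle, and $\cE_3^i$ occurs. This completes the induction.

Outside $\cE_1\cup\cE_2$ we have $c_\tau=0$. Only an alarm can change a nominal color $0$, so $c_t=0$ for $\tau\le t<\rho$. If $\rho=\infty$, then $y_H$ is dark or has color $0$, and both rewards are $0$. Otherwise $b_\rho=1$, and $y_{\rho-1}$ is dark or has color $0$. Rule~1 gives $y_\rho=(r_\rho,1-o_\rho)$. From then on, all blocks in both processes follow the same dynamics with the same disturbances.
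\end{proof}

\begin{lemma}
\label{lem:settle}
In every episode, $\Prob(\cE_1)\le(2k^2p)^k$ and $\Prob(\cE_2)\le(3kp)^k$.
\end{lemma}

\begin{proof}
Neither event depends on the actions. By Lemma~\ref{lem:relabel}, each of the $k$ stages independently contains an alarm with probability at most $2k^2p$. This gives the first bound.

For the second, condition on alarms for which $\tau<\infty$. The stage ending at $\tau$ has no alarm, so $c_\tau=1$ requires the fade bit to be $0$ at the end of each of its $k$ cycles. These $k$ events are independent. In this stage the weights are independent with mean $1-\lambda$, so each event has probability
\[
1-\delta-\theta(1-\lambda)^k=(1-\delta)\left(1-\Big(\frac{1-\lambda}{\gamma}\Big)^k\right).
\]
Since $(1-\lambda)/\gamma=(1-p^2)(1-p-\lambda)\ge1-2p-2p^2\ge1-3p$, this is at most $3kp$.
\end{proof}

\begin{lemma}
\label{lem:few}
For every learner and every episode of $M_0$,
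\[
\sum_{i=1}^N\Prob(\cE_3^i)\le2H\ln q+2k^2N\lambda^k .
\]
\end{lemma}

\begin{proof}
Fix a cycle. For a sequence $\mathbf u\in[A]^k$ of actions preceding its steps, let $X_{\mathbf u}$ count the decoys $j$ such that $\beta^j_t=1$ or $u_{t-1}=r^j_{t-1}$ at every step $t$ of the cycle. This variable is binomial with parameters $N$ and $\lambda^k$. If the cycle is alarm-free and ends before $\rho$, then by \eqref{eq:decoy} at most $\max_{\mathbf u}X_{\mathbf u}$ blocks are lit throughout it, however the actions are chosen. By Jensen's inequality,
\[
\E\max_{\mathbf u}X_{\mathbf u}\le\ln\sum_{\mathbf u}\E\exp(X_{\mathbf u})\le\ln\big(A^k(1+2\lambda^k)^N\big)\le2k\ln q+2N\lambda^k .
\]
Summing over the $k^2$ cycles proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $m=n+1$. We treat one run of the output policy as episode $m$, so its expected value is the expected reward of that episode. We may assume $m\le N$, since otherwise $\Delta>1$.

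First consider a learner that does not see labels. Run it in $M_i$ and in $\widetilde M_i$ with the same randomness. By Lemma~\ref{lem:couple}, the two runs agree unless one of the three events occurs in some episode of $\widetilde M_i$. By Lemma~\ref{lem:symmetric}, the run in $\widetilde M_i$ has the law of a run in $M_0$, and $\cE_3^i$ has the same probability in both. Let $d_i$ be the total variation distance between the learner's transcripts, including its output, in $M_i$ and in $M_0$. Lemmas~\ref{lem:settle} and~\ref{lem:few} give
\[
\frac1N\sum_{i=1}^Nd_i\le m\left(\frac{2H\ln q}{N}+2k^2\lambda^k+(2k^2p)^k+(3kp)^k\right).
\]
Because $k\ge2$ and $\lambda\le2p$, each of the last three terms is at most $(2k^2p)^k$. Because $q\ge100k^4$, we have $(2k^2p)^k\le5^{-k}q^{-k/2}\le1/(25N)$. Hence
\begin{equation}
\label{eq:tv}
\frac1N\sum_{i=1}^Nd_i\le\frac{m(2H\ln q+1)}{N}.
\end{equation}
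In $M_0$, a positive reward requires an alarm, so the expected reward of any episode is at most $2H/q$. Moreover $M_0$ does not depend on $i$, so a decoder chosen in $M_0$ equals $\phi_i$ with probability $1/N$. In $M_i$, averaged over $i$, each of these two quantities increases by at most \eqref{eq:tv}.

Now restore the labels. The seeds of the $m$ episodes are distinct except with probability at most $m^2/N^2\le m/N$. This event is independent of all other randomness, and we condition on it. For each $t$, the $m$ values of $z_t$ are then distinct, and they do not depend on the actions. Since $\iota_t$ is a uniformly random bijection, their labels form a uniformly random sequence of $m$ distinct labels. These sequences are independent across $t$, and independent of $i$ and of the randomness of the episodes. A learner without labels can generate them itself, so the previous paragraph applies. Both bounds increase by at most $m/N$, and $m(2H\ln q+2)/N\le\Delta$.
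\end{proof}

\subsection{Two Actions}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
For each $k$, let $q$ be the smallest power of two that is at least $100k^4$. Choose the largest $k$ with $2k^3\log_2q\le H$, and let $N=\lfloor q^{k/2}\rfloor$. Then $k=\Theta((H/\log H)^{1/3})$ and $\log N=\Theta(H^{1/3}\log^{2/3}H)$.

Replace each step of the construction by $2\log_2q$ steps in which the action is entered one bit at a time. The bits entered so far are appended to the state and to every block. Nothing else changes until the last bit is entered, at which point the original transition takes place. Add idle steps at the end to reach horizon $H$.

The resulting environments satisfy Definition~\ref{def:model} and Assumption~\ref{assume:real}. They have at most $3q^6$ latent states, satisfy Assumption~\ref{assume:explore} with $\kappa=1/(2q^7)$, and have the same optimal value. The intermediate observations can be computed from what the learner already knows, so any learner or policy for them can be run in the original environments. By Theorem~\ref{thm:lower}(c), expected value $0.02$ requires $n+1\ge N/(300k^3\ln q)$.
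\end{proof}

\subsection{Independent Distractors}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T_t(h^+\mid h,u)$ be the latent transition kernel from time $t$ to time $t+1$. Let $V_t$, $Q_t$ and $\pi_t$ be the optimal latent value functions and an optimal deterministic policy. By redefining other outputs, we may assume that at time $t$ every decoder takes values in the support of $\mu_t$, which has at most $1/\kappa$ elements. All states below range over these supports. The latent inverse model is
\[
K_t(h,u\mid h^+)=\frac{\mu_t(h)\,T_t(h^+\mid h,u)}{A\,\mu_{t+1}(h^+)} .
\]
Expectations are under uniform actions, and in this proof we abbreviate $\phi(x_t)$ to $\phi_t$. Let $L(\phi)$ be the largest, over $t<H$ and $\psi\in\Phi$, of the three quantities
\begin{align}
&\sum_{h,h',u,h^+}\Big|\E\big[\one\{\phi_t=h,\psi_t=h',u_t=u\}\big(\one\{\phi_{t+1}=h^+\}-T_t(h^+\mid h,u)\big)\big]\Big|,\label{eq:forward}\\
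&\sum_{h,h',u,h^+}\Big|\E\big[\one\{\phi_{t+1}=h^+,\psi_{t+1}=h'\}\big(\one\{\phi_t=h,u_t=u\}-K_t(h,u\mid h^+)\big)\big]\Big|,\label{eq:inverse}\\
&\E\,\big|R(\phi_H)-R(h_H)\big|.\label{eq:reward}
\end{align}
We have $L(\phi^\star)=0$. Indeed, \eqref{eq:forward} vanishes because $w_{t+1}$ is independent of $(x_t,u_t)$, and \eqref{eq:inverse} vanishes because $z_{t+1}$ is independent of $(h_t,u_t,h_{t+1})$.

Set $\zeta=\epsilon\kappa^2/(12A^2H^2)$, and let $\hat\phi$ minimize the empirical version of $L$. By Hoeffding's inequality and a union bound, the stated number of episodes estimates every expectation above to within $\zeta/(2S^3A)$ with probability $0.99$. On this event $L(\hat\phi)\le\zeta$. The algorithm outputs the policy $u_t=\pi_t(\hat\phi(x_t))$.

Take any $\phi,\psi$ with $L(\phi),L(\psi)\le\zeta$, and define
\[
D_t=\big(V_t(\phi_t)-V_t(\psi_t)\big)_+,\qquad d_t(h)=\frac{\E[\one\{\phi_t=h\}D_t]}{\mu_t(h)} .
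\]
For every $h$ and $u$,
\begin{align}
\E\big[\one\{\phi_t=h\}\big(Q_t(h,u)-Q_t(\psi_t,u)\big)_+\big]
&\le A\,\E\big[\one\{\phi_t=h,u_t=u\}D_{t+1}\big]+2A\zeta\notag\\
&\le\mu_t(h)\sum_{h^+}T_t(h^+\mid h,u)\,d_{t+1}(h^+)+3A\zeta .\label{eq:step}
\end{align}
For the first inequality, insert $A\one\{u_t=u\}$ and split by the value of $\psi_t$. Then use \eqref{eq:forward}, once for each decoder, to replace $Q_t$ by $V_{t+1}$ at the next decoded state. The second inequality is \eqref{eq:inverse}, since $D_{t+1}\in[0,1]$ is a function of $(\phi_{t+1},\psi_{t+1})$.

By \eqref{eq:reward}, $d_H\le2\zeta/\kappa$. For $u=\pi_t(h)$, the left side of \eqref{eq:step} is at least $\mu_t(h)d_t(h)$, so $\max d_t\le\max d_{t+1}+3A\zeta/\kappa$. Hence $d_t\le3AH\zeta/\kappa$ for all $t\ge1$. Summing \eqref{eq:step} over $h$ now gives, for every $u$ and every $t<H$,
\[
\E\big(Q_t(\phi_t,u)-Q_t(\psi_t,u)\big)_+\le\frac{6AH\zeta}{\kappa}.
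\]
Apply this to $(\phi^\star,\hat\phi)$ in both orders. The one-step loss of the output policy then satisfies
\[
\E\big[V_t(h_t)-Q_t(h_t,\pi_t(\hat\phi_t))\big]\le\sum_u\E\big|Q_t(h_t,u)-Q_t(\hat\phi_t,u)\big|\le\frac{12A^2H\zeta}{\kappa}.
\]

This loss is a nonnegative function of $(h_t,z_t)$. Under uniform actions $h_t$ and $z_t$ are independent, so for every policy $\pi'$, every $h$ in the support of $\mu_t$ and every set $Z$,
\[
\Prob^{\pi'}(h_t=h,\,z_t\in Z)\le\Prob(z_t\in Z)\le\kappa^{-1}\,\Prob(h_t=h,\,z_t\in Z).
\]
No policy reaches a state outside that support. The expected loss under the output policy is therefore at most $12A^2H\zeta/\kappa^2$ at each step. Its suboptimality is the sum of these $H$ expected losses, which is at most $\epsilon$.
\end{proof}

\end{document}
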